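\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{claim}{Claim}

\newcommand{\MLC}{\mathtt{MLC}}
\newcommand{\fw}{\mathsf{F}}
\newcommand{\bw}{\mathsf{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dep}{\sqsubseteq}
\newcommand{\live}{\mathsf{live}}
\newcommand{\Fw}{\mathsf{Fw}}
\newcommand{\Bw}{\mathsf{Bw}}
\def\labelitemi{--}

\title{Deciding the global finite model property\\ for flat modal fixpoint logics with converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that it is decidable whether the extension of modal logic with converse by a given finite set of flat fixpoint connectives has the global finite model property. The connectives are arbitrary and may mix forward and backward modalities. The global property coincides with the ordinary one if undirected reachability is among the connectives. It fails exactly when a single connective admits an infinite configuration that we call a ladder, so there is a largest flat logic that has it. These results also hold for systems of least fixpoint equations, and decidability extends to systems with fixpoint alternation that each look in one direction only. The same construction shows that Kozen's axioms for the $\mu$-calculus, with converse axioms and a family of reversal axioms, derive every flat formula that is valid on finite frames. No finite set of formulas can replace this family.
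\end{abstract}

\section{Introduction}

The modal $\mu$-calculus has the finite model property \cite{koz88,se89}, and so does basic modal logic with converse. Their combination, the \emph{two-way $\mu$-calculus}, does not \cite{var98}. As Streett already observed for an extension of $\mathtt{PDL}$ \cite{str82}, one can ask for an infinite forward path from whose points no infinite backward path starts. Yet $\mathtt{PDL}$ with converse keeps the property \cite{hkt00}. So a boundary runs through the fragments of the two-way $\mu$-calculus, and one would like to know where.

A natural scale of fragments is given by the \emph{flat modal fixpoint logics} of Santocanale and Venema \cite{sv10}. Here one chooses a set $\Gamma$ of modal formulas $\chi(x,\vec q)$ and adds their least fixpoints to the language as connectives. Enqvist \cite{enq17} introduced these logics with converse, proved completeness when the connectives are disjunctive, and showed by an example that the finite model property can fail. This leaves the question for which $\Gamma$ it fails. Small changes matter: of the three connectives
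$$q \vee \Box_\bw x, \qquad q \vee \Diamond_\bw \Box_\bw x, \qquad q \vee \Diamond_\fw \Box_\bw \Box_\bw x,$$
where $\fw$ and $\bw$ stand for forward and backward, we shall see that only the second preserves the finite model property in the presence of global assumptions.

The usual tool on the positive side is filtration, which Rooduijn and Venema have extended to the continuous $\mu$-calculus \cite{rv21}. That fragment does not allow a least fixpoint to recurse through a box. For individual formulas, Boja\'nczyk showed that finite satisfiability is decidable \cite{boj02}, a result later lifted to guarded fixpoint logic \cite{bb12}. One can therefore search a logic for a formula with only infinite models, but this gives no way of confirming that there is none. For modal logics that are presented by finitely many axioms, rather than by connectives, the finite model property is undecidable \cite{cz97}.

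Our main result, Theorem \ref{t:main}, characterizes and decides the \emph{global} finite model property for all flat logics with converse. This is the finite model property under assumptions that must hold at every state. It is the ordinary property whenever $\Gamma$ contains the connective for undirected reachability. The connectives need not be guarded or disjunctive, and may mix the two directions freely. There turns out to be just one obstruction, which we call a \emph{ladder}, and it involves only one connective. So connectives that are harmless on their own remain harmless however they are nested and combined. The theorem also holds for systems of least fixpoint equations, which together make up the alternation-free two-way $\mu$-calculus.

The proof builds on two known ideas. From Boja\'nczyk \cite{boj02} we take the route to a finite model, through a regular tree model with bounded fixpoint ranks. Our dependency relations summarize detours through neighbouring states, in the manner of Vardi's annotations \cite{var98} and the trace atoms of Rooduijn and Venema \cite{rv23}. The new point is that they can be defined so as to do two jobs at once. They account for all unbounded growth of ranks in a suitable tree, and they can be enforced by fixpoint-free formulas, hence within every flat language.

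We add two further results. Theorem \ref{t:alt} extends decidability to systems of any alternation depth, provided that each of them looks in one direction only. Theorem \ref{t:ax} gives axioms from which the flat formulas valid on finite frames can be derived within the $\mu$-calculus. We do not decide the ordinary finite model property for every $\Gamma$, and we do not treat systems that combine alternation with both directions.

Some acquaintance with the $\mu$-calculus and parity games is assumed; see \cite{an01}.

\section{Flat modal fixpoint logics with converse}

\subsection{Syntax and semantics}

Fix a finite non-empty set $A$ of \emph{actions}, each with a \emph{converse} $\breve a \neq a$ whose converse is again $a$. The setting of \cite{enq17} is $A = \{\fw,\bw\}$.

\begin{defi}
A \emph{structure} is a triple $(W,(R_a)_{a \in A},V)$, where the $R_a$ are binary relations on $W$ and $V$ is a valuation. It is a \emph{model} if $R_{\breve a} = R_a^{-1}$ for all $a$. A structure \emph{satisfies the pair} $(\theta,\varphi)$ if $\theta$ is true at every state and $\varphi$ is true at some state.
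\end{defi}

A \emph{fixpoint connective} is a basic modal formula $\chi(x,\vec q)$ that is positive in $x$. For a set $\Gamma$ of fixpoint connectives, the language $\MLC_\Gamma$ is given by
$$\varphi ::= \bot \mid p \mid \neg\varphi \mid \varphi \vee \varphi \mid \Diamond_a \varphi \mid \sharp_\chi \vec\varphi \qquad (a \in A,\ \chi \in \Gamma),$$
with the usual abbreviations. The formula $\sharp_\chi\vec\varphi$ means $\mu x.\chi(x,\vec\varphi)$.

\begin{defi}
The logic $\MLC_\Gamma$ has the \emph{global finite model property} if every pair $(\theta,\varphi)$ of its formulas that is satisfied by a model is satisfied by a finite model. The \emph{ordinary} finite model property is the case $\theta = \top$.
\end{defi}

Write $\mathsf{E}$ for the connective given by $q \vee \bigvee_{a \in A}\Diamond_a x$, which expresses undirected reachability. If it belongs to $\Gamma$, the two properties agree: consider $\varphi \wedge \neg\mathsf{E}\neg\theta$ and pass to a connected component.

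\subsection{Systems of equations}

It is convenient to split a connective into equations with one operator each.

\begin{defi}
A \emph{system} $\cS$ consists of a finite set $Q$ of variables, a tuple $\vec q$ of parameters, and for each $x \in Q$ a \emph{body} $\beta_x$ of one of the forms
$$\ell, \qquad y \vee z, \qquad y \wedge z, \qquad \Diamond_a y, \qquad \Box_a y,$$
where $y,z \in Q$ and $\ell$ is a \emph{literal}, that is, one of $\top,\bot,q_i,\neg q_i$.
\end{defi}

A \emph{position} in a structure is a pair $(w,x) \in W \times Q$. Its \emph{premises} are $(w,y)$ and $(w,z)$ if the body is $y \vee z$ or $y \wedge z$, and the pairs $(v,y)$ with $wR_av$ if the body is $\Diamond_a y$ or $\Box_a y$. A set $U$ of positions \emph{yields} $(w,x)$ if $\beta_x$ is true at $w$ when each $y \in Q$ is read as $\{v \mid (v,y) \in U\}$.

The \emph{rank} $|w,x|$ is the least ordinal $\xi$ such that the positions of rank below $\xi$ yield $(w,x)$, or $\infty$ if there is none. Positions of ordinal rank are called \emph{true}; they form the least solution of the equations $x = \beta_x$. A true position whose body is a disjunction or a diamond has some premise of smaller rank. If the body is a conjunction or a box, all its premises have smaller rank. For $D \subseteq Q$ we put $|w,D| = \min_{x \in D}|w,x|$, with $|w,\emptyset| = \infty$, and call $D$ \emph{live} at $w$ if $|w,D| < \infty$.

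We allow $\Gamma$ to contain systems. A system contributes a connective $\sharp_x\vec q$ for \emph{every} $x \in Q$, true at $w$ iff $(w,x)$ is true.

A fixpoint connective $\chi$, written in negation normal form, is a special case. Take its subformulas as the variables, with the evident bodies, and give $x$ the body $\chi \vee \chi$. The variable for a subformula $\psi$ then defines $\psi(\sharp_\chi\vec q,\vec q)$, so the system and the connective generate equally expressive languages. From now on we identify them.

\subsection{The main theorem}

Ladders will be introduced in Definition \ref{d:ladder}.

\begin{theo}
\label{t:main}
Let $\Gamma$ be any set of fixpoint connectives, or more generally of systems. Then $\MLC_\Gamma$ has the global finite model property if and only if every member of $\Gamma$ is ladder-free. For finite $\Gamma$ this is decidable in doubly exponential time.
\end{theo}

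\begin{coro}
The logic $\MLC_\Gamma$ has the global finite model property iff $\MLC_{\{\cS\}}$ has it for each $\cS \in \Gamma$. In particular, there is a largest set of fixpoint connectives whose logic has the global finite model property, and this set is decidable.
\end{coro}

We use the following results about formulas of the $\mu$-calculus over $A$.
\begin{itemize}
\item[(F1)] A pair satisfied by a structure is satisfied by a finite structure \cite{koz88,se89}.
\item[(F2)] Whether a pair is satisfied by a model is decidable in exponential time \cite{var98}.
\item[(F3)] Whether a pair is satisfied by a finite model is decidable \cite{boj02}.
\item[(F4)] Kozen's axiom system \cite{koz83} derives every formula that is true at all states of all structures \cite{wal00}.
\end{itemize}
The first three are usually stated for single formulas. For pairs, apply them to $\varphi \wedge \nu z.(\theta \wedge \bigwedge_a \Box_a z)$ and take a generated substructure. We also use that simultaneous fixpoints are expressible in the $\mu$-calculus, by Beki\'c's principle \cite{an01}. Theorem \ref{t:main} needs only (F1) and (F2).

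\section{Ladders}

\subsection{Dependencies}

Fix a system $\cS$ with variables $Q$. Suppose that some variables are withheld at a state $w$, and ask which others can then no longer be derived there. The loss may travel to a neighbour and come back. A box at the neighbour is lost as soon as its argument is lost at $w$. We do not count a diamond as lost on this ground, since no formula can prevent the neighbour from seeing a second, unaffected copy of $w$.

Accordingly, for $X \subseteq Q$ and $a \in A$ we put
$$X^a = \{x \in Q \mid \beta_x = \Box_{\breve a}\, y \text{ for some } y \in X\}.$$
In a model, $wR_av$ implies $vR_{\breve a}w$, and hence:
\begin{equation}
\label{e:step}
\text{if } wR_av \text{ and } X^a \text{ is live at } v, \text{ then } |w,X| < |v,X^a|.
\end{equation}

\begin{defi}
A \emph{dependency relation} on a structure is a set $\mathcal{D}$ of triples $(w,X,D)$, with $w \in W$ and $X,D \subseteq Q$, such that for every $(w,X,D) \in \mathcal{D}$ and $x \in X \setminus D$:
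\begin{itemize}
\item[(d1)] if $\beta_x$ is a literal, it is false at $w$;
\item[(d2)] if $\beta_x = y \vee z$ then $y,z \in X$, and if $\beta_x = y \wedge z$ then $y \in X$ or $z \in X$;
\item[(d3)] if $\beta_x = \Diamond_a y$, then for \emph{every} $a$-successor $v$ of $w$ there is $Y \ni y$ with $(v,Y,X^a) \in \mathcal{D}$;
\item[(d4)] if $\beta_x = \Box_a y$, then for \emph{some} $a$-successor $v$ of $w$ there is $Y \ni y$ with $(v,Y,X^a) \in \mathcal{D}$.
\end{itemize}
We write $w \Vdash X \dep D$ if $(w,X,D)$ belongs to some dependency relation.
\end{defi}

These conditions are modal. Take fresh letters $r_{X,D}$, and let $\delta_{X,D}$ be the conjunction, over $x \in X \setminus D$, of the following: $\neg\beta_x$ in case (d1); $\top$ or $\bot$ in case (d2), according as the condition holds or not; and in cases (d3) and (d4) respectively
$$\Box_a \bigvee_{Y \ni y} r_{Y,X^a}, \qquad\qquad \Diamond_a \bigvee_{Y \ni y} r_{Y,X^a}.$$
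A valuation of the letters is a dependency relation iff all the implications $r_{X,D} \to \delta_{X,D}$ hold everywhere. So $\dep$ is the greatest solution of the equations $r_{X,D} = \delta_{X,D}$. It is itself a dependency relation, and it is defined by $\mu$-calculus formulas $[X \dep D]$.

\begin{prop}
\label{p:rank}
In a model, $w \Vdash X \dep D$ implies $|w,D| \leq |w,X|$.
\end{prop}

\begin{proof}
Let $G$ be the least set of triples that contains $(w,X,D)$ and is closed under the following rule: if $(u,Y,E) \in G$, $uR_av$ and $v \Vdash Y' \dep Y^a$, then $(v,Y',Y^a) \in G$. Suppose that $|w,X| < |w,D|$. Choose $(u,Y,E) \in G$ and $x \in Y$ with $|u,x|$ as small as possible. Then $|u,x| < |w,D|$, and in particular $(u,x)$ is true.

Suppose $x \in E$. Then the triple is not $(w,X,D)$, so it was added by the rule. Hence there is $(u_0,Y_0,E_0) \in G$ with $u_0R_au$ and $E = Y_0^a$. By (\ref{e:step}) we get $|u_0,Y_0| < |u,E| \leq |u,x|$, contradicting minimality.

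Suppose $x \notin E$. By (d1), $\beta_x$ is not a literal. If it is a disjunction or a diamond, some premise has smaller rank, and by (d2) or (d3) every premise occurs in a triple of $G$. If it is a conjunction or a box, every premise has smaller rank, and by (d2) or (d4) some premise occurs in a triple of $G$. Both cases contradict minimality.
\end{proof}

\subsection{Ladders and infinity axioms}

\begin{defi}
\label{d:ladder}
A \emph{ladder} for $\cS$ in a structure is an infinite sequence $(w_i,D_i)_{i<\omega}$ such that for every $i$:
\begin{itemize}
\item $D_i$ is live at $w_i$, and
\item there are $a \in A$ and $X \subseteq Q$ with $w_i \Vdash X \dep D_i$, $w_iR_aw_{i+1}$ and $D_{i+1} = X^a$.
\end{itemize}
The system is \emph{ladder-free} if no model contains a ladder for it.
\end{defi}

By Proposition \ref{p:rank} and (\ref{e:step}), the ranks $|w_i,D_i|$ along a ladder in a model are strictly increasing. So a finite model contains no ladder.

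\begin{exam}
Take the natural numbers, with $R_\fw$ the successor relation and $q$ false everywhere. Let $\chi$ be $q \vee \Box_\bw x$ or $q \vee \Diamond_\fw\Box_\bw\Box_\bw x$. By induction on $n$, all subformulas other than $q$ are true at every $n$. The set $Q^\fw$ consists of the box subformulas, and the triples $(n,Q,Q^\fw)$ form a dependency relation. Hence $(n,Q^\fw)_{n<\omega}$ is a ladder.
\end{exam}

\begin{exam}
Suppose that no occurrence of $x$ in $\chi$ lies under a box. Then true positions with a box as body have rank below $|Q|$. In a ladder the sets $D_1,D_2,\dots$ contain only such variables, so their ranks cannot increase forever. Hence $\chi$ is ladder-free. This covers $\mathsf{E}$. The connective $q \vee \Diamond_\bw\Box_\bw x$ will be covered by Corollary \ref{c:syntax}.
\end{exam}

The existence of a ladder can be stated using no fixpoints besides those of $\cS$. With further fresh letters $l_D$, let $\varphi_\cS = \bigvee_D l_D$, and let $\theta_\cS$ be the conjunction of all formulas $r_{X,D} \to \delta_{X,D}$ and all formulas
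$$l_D \to \Big(\bigvee_{x \in D}\sharp_x\vec q\Big) \wedge \bigvee_{X,a}\big(r_{X,D} \wedge \Diamond_a\, l_{X^a}\big).$$

\begin{prop}
\label{p:test}
The pair $(\theta_\cS,\varphi_\cS)$ is satisfied by some model iff $\cS$ is not ladder-free. It is satisfied by no finite model.
\end{prop}

\begin{proof}
Given a model with a ladder, interpret $r_{X,D}$ by $\dep$ and $l_D$ by $\{w_i \mid D_i = D\}$. Conversely, in a model that satisfies the pair the letters $r_{X,D}$ describe a dependency relation. Starting from a state where some $l_D$ holds, the displayed formulas produce a ladder step by step. Such a model is therefore infinite.
\end{proof}

\section{Networks}

For the other half of Theorem \ref{t:main} we use labelled structures, which we call networks after \cite{sv10,enq17}. Ours may contain cycles, and their relations need not be converse to each other.

The \emph{unfolding} of $\sharp_y\vec\psi$ is obtained from $\beta_y$ by substituting $\vec\psi$ for $\vec q$ and $\sharp_z\vec\psi$ for each $z \in Q$. A set $\Sigma$ of formulas is \emph{closed} if it is closed under subformulas and, along with any $\sharp_x\vec\psi$, contains $\sharp_y\vec\psi$ and its unfolding for every variable $y$ of the same system $\cS$. We then call $(\cS,\vec\psi)$ an \emph{instance}. Every finite set of formulas lies in a finite closed set. Fix such a set $\Sigma$.

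\begin{defi}
An \emph{atom} is a subset of $\Sigma$ that respects $\bot$, $\neg$ and $\vee$, and contains a formula $\sharp_y\vec\psi \in \Sigma$ iff it contains its unfolding. A \emph{network} is a structure with an atom $L(u)$ for each state $u$, such that:
\begin{itemize}
\item[(n1)] a letter $p \in \Sigma$ is true at $u$ iff $p \in L(u)$;
\item[(n2)] a formula $\Diamond_a\psi \in \Sigma$ is in $L(u)$ iff $\psi \in L(v)$ for some $a$-successor $v$ of $u$;
\item[(n3)] if $uR_av$, $\psi \in L(u)$ and $\Diamond_{\breve a}\psi \in \Sigma$, then $\Diamond_{\breve a}\psi \in L(v)$.
\end{itemize}
\end{defi}

We evaluate an instance $(\cS,\vec\psi)$ on a network by reading $q_i$ as $\{u \mid \psi_i \in L(u)\}$. This gives meaning to ranks, true positions and $\dep$. A position $(u,x)$ is \emph{claimed} if $\sharp_x\vec\psi \in L(u)$, and a set $D \subseteq Q$ is claimed at $u$ if some member of it is. The network is \emph{perfect} if, for every instance, the claimed positions are exactly the true ones.

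\begin{prop}
\label{p:truth}
In any network, the claimed positions of an instance yield exactly the claimed positions, and so every true position is claimed. In a perfect network, a formula $\psi \in \Sigma$ is true at $u$ iff $\psi \in L(u)$.
\end{prop}

\begin{proof}
By (n2) and the definition of an atom, the claimed positions yield $(u,y)$ iff the unfolding of $\sharp_y\vec\psi$ is in $L(u)$. So they form a solution, which includes the least one. The second statement follows by induction on formulas. In the case of $\sharp_x\vec\psi$, the induction hypothesis for $\vec\psi$ says that the parameters are read correctly, and perfection does the rest.
\end{proof}

Proposition \ref{p:rank} need not hold in a structure that is not a model. We therefore require explicitly what we need of it.

\begin{defi}
A network is \emph{safe} for an instance if:
\begin{itemize}
\item[(s1)] whenever $u \Vdash X \dep D$ and $X$ is claimed at $u$, then $D$ is claimed at $u$;
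\item[(s2)] there is no sequence as in Definition \ref{d:ladder} with ``live'' replaced by ``claimed''.
\end{itemize}
\end{defi}

\begin{prop}
\label{p:safe}
Let $\theta,\varphi \in \Sigma$, and suppose that $(\theta,\varphi)$ is satisfied by a model in which no instance has a ladder. Then there is a finite network, safe for all instances, with $\theta$ in every label and $\varphi$ in some label.
\end{prop}

\begin{proof}
Label each state of the model by the formulas of $\Sigma$ that are true there. This gives a perfect network. It satisfies (s1) by Proposition \ref{p:rank}, and (s2) by assumption.

Now represent the labels by fresh letters, one for each formula of $\Sigma$. That the labels are atoms and satisfy (n1)--(n3) is the truth everywhere of a modal formula in these letters. Condition (s1) is expressed with the formulas $[X \dep D]$. The pairs $(u,D)$ that start a sequence forbidden by (s2) form a simultaneous greatest fixpoint, so (s2) is also the truth everywhere of a $\mu$-calculus formula. Apply (F1).
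\end{proof}

\section{Construction of a finite model}

Let $\cN$ be a finite network and $w$ one of its states. We first unravel $\cN$ into a model, and then fold this model up again in a different way.

The nodes of the \emph{tree} $\cT$ are the finite paths $w\,a_1w_1\cdots a_nw_n$ of $\cN$. We write $\pi(t)$ for the last state of $t$, and give $t$ the label and valuation of $\pi(t)$. An extension of $t$ by one $a$-edge is an \emph{$a$-child} of $t$. We put $sR_at$ iff $t$ is an $a$-child of $s$, or $s$ is an $\breve a$-child of $t$. Then $\cT$ is a model in which each node has finitely many neighbours. It is also a network, since for the edges from child to parent (n2) follows from (n3) in $\cN$, and (n3) from (n2).

A \emph{quotient} of $\cT$ is given by an equivalence relation under which equivalent nodes have the same label. It has an $a$-edge between two classes iff $\cT$ has one between some of their members. Every quotient is again a model and a network.

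The next proposition is the core of the proof. It shows that a claimed position can be derived without climbing more than a fixed distance towards the root.

\begin{prop}
\label{p:bounded}
If $\cN$ is safe for an instance, then there is $k < \omega$ such that all claimed positions of this instance have rank at most $k$ in $\cT$.
\end{prop}

\begin{proof}
Let $m$ be the number of states of $\cN$ multiplied by $2^{|Q|}$, and let $(t,x)$ be claimed. If $t$ has depth at least $m$, let $s$ be its ancestor at distance $m$ and put $E = Q$. Otherwise let $s$ be the root and put $E = \emptyset$. Let $\cT_s$ be the submodel consisting of $s$ and its descendants. Call the positions $(s,y)$ with $y \in E$ \emph{blocked}, and let $P$ be the least set of positions of $\cT_s$ that contains every unblocked position it yields.

In both cases an unblocked position has the same premises in $\cT_s$ as in $\cT$, and only finitely many. So each member of $P$ enters $P$ at a finite stage, and this stage bounds its rank in $\cT$. Up to isomorphism, $(\cT_s,t,E)$ is determined by a path of length at most $m$ in $\cN$, and there are finitely many such paths. It therefore suffices to prove that $(t,x) \in P$.

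For $u$ in $\cT_s$ put $X_u = \{y \in Q \mid (u,y) \notin P\}$. Put $D_s = E$, and $D_v = X_u^a$ whenever $v$ is an $a$-child of $u$.

\begin{claim}
\label{c:dep}
The triples $(\pi(u),X_u,D_u)$ form a dependency relation on $\cN$.
\end{claim}

\begin{proof}[Proof of Claim \ref{c:dep}]
Let $y \in X_u \setminus D_u$. Then $(u,y)$ is unblocked, so $P$ does not yield it. This gives (d1) and (d2).

If $\beta_y = \Diamond_a z$, then $z \in X_v$ for every $a$-child $v$ of $u$. Every $a$-successor of $\pi(u)$ is $\pi(v)$ for such a child, and $D_v = X_u^a$. This gives (d3).

If $\beta_y = \Box_a z$, then $z \in X_v$ for some $a$-successor $v$ of $u$ in $\cT_s$. Were $v$ the parent of $u$, then $u$ would be an $\breve a$-child of $v$, and we would have $y \in X_v^{\breve a} = D_u$. So $v$ is an $a$-child of $u$, which gives (d4).
\end{proof}

Suppose for a contradiction that $x \in X_t$. Then $X_t$ is claimed at $t$, and by Claim \ref{c:dep} and (s1) so is $D_t$. This passes from child to parent. Indeed, let $v$ be an $a$-child of $u$ with $D_v = X_u^a$ claimed at $v$. Then a variable with body $\Box_{\breve a}z$, where $z \in X_u$, is claimed at $v$. By Proposition \ref{p:truth} for $\cT$, the variable $z$ is claimed at $u$. So $X_u$ is claimed at $u$, and by (s1) so is $D_u$.

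Thus $D_u$ is claimed at $u$ for every $u$ on the path from $s$ to $t$. In particular $E \neq \emptyset$, so this path has $m+1$ nodes. Two of them give the same pair $(\pi(u),D_u)$. Repeating the segment between these two forever gives a sequence in $\cN$ that is forbidden by (s2).
\end{proof}

\begin{prop}
\label{p:colour}
If $\cN$ is safe for an instance, then $\cT$ has a colouring with finitely many colours such that, in every quotient that respects the colours, the claimed positions of this instance are exactly the true ones.
\end{prop}

\begin{proof}
Colour $t$ by the map $x \mapsto |t,x|$. By Propositions \ref{p:truth} and \ref{p:bounded} its values lie in $\{0,\dots,k,\infty\}$. We show by induction on $|t,x| < \infty$ that $([t],x)$ is true in the quotient. Literals, disjunctions, conjunctions and diamonds are immediate. Let $\beta_x = \Box_a y$. Every $a$-successor of $[t]$ is of the form $[v]$, where $t'R_av$ for some $t' \in [t]$. Then $|v,y| < |t',x| = |t,x|$, and the induction hypothesis applies.

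So all claimed positions of the quotient are true. The converse holds by Proposition \ref{p:truth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
If some member of $\Gamma$ is not ladder-free, the global finite model property fails by Proposition \ref{p:test}.

Suppose that all members are ladder-free, and let $(\theta,\varphi)$ be satisfied by a model. Choose a finite closed set $\Sigma$ containing $\theta$ and $\varphi$. Take the network of Proposition \ref{p:safe}, and form its tree from a state whose label contains $\varphi$. Identify two nodes if they have the same label and, for each of the finitely many instances, the same colour. By Proposition \ref{p:colour} the quotient is a finite model and a perfect network. By Proposition \ref{p:truth} it satisfies $(\theta,\varphi)$.

For the decision procedure, write each $\sharp_x\vec q$ as a $\mu$-calculus formula by unfolding the equations along every branch until a variable repeats. This gives size $2^{O(|Q|)}$, and the pair $(\theta_\cS,\varphi_\cS)$ then has size $2^{O(|Q|)}$ as well. By Proposition \ref{p:test} and (F2), ladder-freeness is decidable in doubly exponential time.
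\end{proof}

\section{Allowing alternation}

We now admit arbitrary alternation of fixpoints, for systems that look in one direction. Different systems in $\Gamma$ may still look in opposite directions.

\begin{defi}
A \emph{directed parity system} is a system together with a priority map $Q \to \omega$ and a set $A_0 \subseteq A$, such that all actions in the bodies belong to $A_0$, and $A_0$ contains no action together with its converse.
\end{defi}

Truth is now defined by the usual parity game on positions. The verifier chooses a premise at disjunctions and diamonds, and the refuter does so at conjunctions and boxes. A player who cannot move loses, and a literal is won by the verifier iff it is true. An infinite play is won by the verifier iff the greatest priority seen infinitely often is even. A position is true iff the verifier wins from it, and otherwise the refuter wins.

As before, we add a connective $\sharp_x$ for every $x \in Q$. These connectives are effectively definable in the $\mu$-calculus. Conversely, every $\mu$-calculus formula over $A_0$ gives a directed parity system whose connectives are the members of its Fischer--Ladner closure. Closed sets, networks and perfection are defined as before, and the second part of Proposition \ref{p:truth} holds with the same proof.

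\begin{theo}
\label{t:alt}
Let $\Gamma$ consist of systems and directed parity systems.
\begin{enumerate}
\item The logic $\MLC_\Gamma$ has the global finite model property iff $\MLC_{\{\cS\}}$ has it for each $\cS \in \Gamma$. For finite $\Gamma$ this is decidable.
\item Suppose that $A = \{\fw,\bw\}$, that each member of $\Gamma$ uses only one of the two actions, and that $\Gamma$ contains $q \vee \Diamond_\fw x$ and $q \vee \Diamond_\bw x$. Then the ordinary finite model property is equivalent to the global one.
\end{enumerate}
\end{theo}

Fix a directed parity system $\cS$. The \emph{type} of a state is the set of variables true there. A set $Z \subseteq Q$ is a type if it is the type of a state in some structure, and $\tau_Z$ is the formula saying that the current type is $Z$. For types $Z',Z$ and $a \in A_0$, call $(Z',a,Z)$ a \emph{step} if for all $x$:
\begin{itemize}
\item if $\beta_x = \Box_a y$ and $x \in Z'$, then $y \in Z$;
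\item if $\beta_x = \Diamond_a y$ and $y \in Z$, then $x \in Z'$.
\end{itemize}
Let $\sigma_\cS$ be the conjunction of the formulas $\tau_Z \to \Diamond_{\breve a}\tau_{Z'}$ over all steps $(Z',a,Z)$. Let $\Box^*\psi = \nu z.(\psi \wedge \bigwedge_{a \in A_0}\Box_{\breve a}z)$. We say that $\cS$ \emph{passes the test} if $\tau_Z \wedge \Box^*\sigma_\cS$ has a finite model for every type $Z$.

\begin{prop}
\label{p:universal}
Some model satisfies $(\sigma_\cS,\tau_Z)$ for every type $Z$.
\end{prop}

\begin{proof}
Start with a structure that has only $A_0$-edges and contains a state $w_Z$ of each type $Z$. For each state $v$, say of type $Z$, and each step $(Z',a,Z)$, add a new state. Give it the valuation and the successors of $w_{Z'}$, and $v$ as a further $a$-successor.

Old states gain no successors, so they keep their types. By the definition of a step, variables with a literal or modal body have the same truth values at the new state as at $w_{Z'}$. These values determine the type, because a play stays at the same state until it meets such a variable. So the new state has type $Z'$. Repeat this construction $\omega$ times, and then add the converse edges. These do not affect types, as their actions lie outside $A_0$.
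\end{proof}

\begin{prop}
\label{p:colour2}
Suppose that $\cS$ passes the test. Let $\cN$ be a finite network in which, for some instance of $\cS$, the claimed positions are exactly the true ones. Then the conclusion of Proposition \ref{p:colour} holds for this instance.
\end{prop}

\begin{proof}
Let $\cF$ be the disjoint union of the finite models provided by the test, and let $F_0$ be the set of its states that satisfy $\Box^*\sigma_\cS$. For a node $t$ of $\cT$, let $Z(t)$ be the set of variables claimed at $t$. It is the type of $\pi(t)$ in $\cN$.

By induction on depth we choose $h(t) \in F_0$ of type $Z(t)$, in such a way that $h(t)R_ah(s)$ whenever $a \in A_0$ and $t$ is an $\breve a$-child of $s$. This is possible: in that case $tR_as$, so $(Z(t),a,Z(s))$ is a step by (n2), and $h(s)$ satisfies $\Box^*\sigma_\cS$. Colour $t$ by $\pi(t)$, by $h(t)$, and by whether $t$ is an $a$-child of its parent for some $a \in A_0$. If it is, call $t$ \emph{lower}.

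Take a quotient that respects these colours, so that $\pi$, $h$ and being lower make sense for classes. For $a \in A_0$, an $a$-edge from a class $c$ to a class $c'$ arises in one of two ways:
\begin{itemize}
\item from a node and its $a$-child; for such a \emph{down edge}, $\pi(c)R_a\pi(c')$ and $c'$ is lower;
\item from an $\breve a$-child and its parent; for such an \emph{up edge}, $h(c)R_ah(c')$ and $c$ is not lower, since $\breve a \notin A_0$.
\end{itemize}
Moreover, every $a$-edge from $\pi(c)$ in $\cN$ is matched by a down edge from $c$. So the lower classes are closed under $A_0$-edges, and on them $\pi$ is a bounded morphism for $A_0$. Hence a position $(c,x)$ with $c$ lower has the same winner as $(\pi(c),x)$.

Now let $c$ be any class. The positions $(\pi(c),x)$ and $(h(c),x)$ have the same winner, since the two states have the same type. We show that this player also wins from $(c,x)$. She keeps a shadow play in $\cF$, along $h$, in which she follows a winning strategy. Thus at every position $(c',y)$ that is reached, she is the winner of $(h(c'),y)$ and hence of $(\pi(c'),y)$. In particular she wins if $\beta_y$ is a literal.

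Moves at disjunctions and conjunctions are copied between the two plays, as are moves of the opponent along up edges. At a modal position of her own, she takes a down edge that matches a winning move in $\cN$. If the opponent takes a down edge, it also matches a move to a position that she wins in $\cN$. Either way the play arrives at a lower class, at a position that she wins. Finally, an infinite play without down edges has the same priorities as its shadow, so she wins it too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:alt}]
Suppose that each $\MLC_{\{\cS\}}$ has the global finite model property. Then the systems in $\Gamma$ are ladder-free by Proposition \ref{p:test}, and the directed parity systems pass the test by Proposition \ref{p:universal}.

These conditions imply the global finite model property for $\MLC_\Gamma$. In Proposition \ref{p:safe}, replace safety for the instances of parity systems by the requirement that claimed and true positions agree. This holds in the given model and is expressible in the $\mu$-calculus, so (F1) preserves it. Then argue as for Theorem \ref{t:main}, using Proposition \ref{p:colour2} for these instances. Since the property passes to sublanguages, we obtain the equivalence in (1). The types can be computed by (F2), and the test is decidable by (F3).

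For (2), regard each least fixpoint system in $\Gamma$ as a directed parity system with all priorities $1$. The operator $\Box^*$ is expressible in $\MLC_\Gamma$. So by Proposition \ref{p:universal}, the ordinary finite model property already makes every member pass the test.
\end{proof}

The test gives a simple sufficient condition that allows recursion through boxes and any alternation depth. By a \emph{cycle} we mean a closed walk in the graph that links each $x \in Q$ to the variables in $\beta_x$. It is odd or even according to its greatest priority.

\begin{coro}
\label{c:syntax}
Let $\Gamma$ consist of directed parity systems in which every odd cycle passes through a diamond and every even cycle passes through a box. Then $\MLC_\Gamma$ has the global finite model property.
\end{coro}

\begin{proof}
We show that each member passes the test. By (F1), take a finite structure with only $A_0$-edges that has a state $w_Z$ of each type $Z$. For each type $Z'$ add a state with \emph{intended type} $Z'$, and with the valuation and the successors of $w_{Z'}$. For each step $(Z',a,Z)$, give it $a$-edges to all old states of type $Z$ and to the new state of intended type $Z$. Add the converse edges. It suffices to show that the intended types are the real ones, for then $\sigma_\cS$ holds everywhere.

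Consider the player who should win a position at a new state, according to its intended type. By the definition of a step, all moves of the opponent lead to positions that she should win. At her own non-modal positions she can choose such a premise. At her own modal positions she moves to an old state and wins, as she would from $w_{Z'}$. An infinite play that stays among the new states therefore meets none of her modal positions. The variables it visits infinitely often form a cycle, whose parity is hers by assumption.
\end{proof}

\section{Axioms for finite frames}

When the finite model property fails, one would like to know which additional principles hold on finite frames. Our construction shows that for least fixpoint systems one principle is enough: in a finite graph, an infinite path runs into a cycle, and a cycle can be travelled backwards. Reversing cycles is a familiar device in finite implication for database dependencies \cite{ckv90}.

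Given a finite set $I$ and formulas $\psi_{i,a,j}$ for $i,j \in I$ and $a \in A$, let $\Fw_i$ and $\Bw_j$ be the greatest solutions of
$$\Fw_i = \bigvee_{a,j}\big(\psi_{i,a,j} \wedge \Diamond_a\Fw_j\big), \qquad\quad \Bw_j = \bigvee_{i,a}\Diamond_{\breve a}\big(\psi_{i,a,j} \wedge \Bw_i\big).$$
The \emph{reversal axioms} are all formulas of the form $\Fw_i \to \mathsf{E}\bigvee_j\Bw_j$.

Let $\mathbf{K}$ be Kozen's system for the $\mu$-calculus over $A$, extended by the converse axioms $\psi \to \Box_a\Diamond_{\breve a}\psi$. We read simultaneous fixpoints as abbreviations, and use the simultaneous forms of unfolding and induction, which are derivable by Beki\'c's principle. Derivations may use any formula of the $\mu$-calculus.

\begin{theo}
\label{t:ax}
Let $\Gamma$ be a set of fixpoint connectives or least fixpoint systems. A formula of $\MLC_\Gamma$ is valid on all finite models iff it is derivable in $\mathbf{K}$ extended by the reversal axioms.
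\end{theo}

\begin{proof}
For soundness, consider the graph on $W \times I$ with an edge from $(w,i)$ to $(v,j)$ whenever, for some $a$, we have $wR_av$ and $\psi_{i,a,j}$ holds at $w$. The formulas $\Fw_i$ and $\Bw_j$ express the existence of infinite forward and backward paths. If $W$ is finite, an infinite forward path reaches a cycle, and $\Bw_j$ holds at $v$ for any $(v,j)$ on that cycle.

For completeness we first derive safety. Fix an instance $(\cS,\vec\psi)$, substitute $\vec\psi$ for the parameters throughout, and put $\live_D = \bigvee_{x \in D}\sharp_x\vec\psi$. Let the formulas $H_X$, for $X \subseteq Q$, be the greatest solution of
$$H_X = \bigvee_D \Big([X \dep D] \wedge \big(\neg\live_D \vee \bigvee_{a,Y \,:\, Y^a = D}\Diamond_{\breve a}H_Y\big)\Big).$$

\begin{claim}
\label{c:dead}
The formula $H_X \to \neg\live_X$ is derivable in $\mathbf{K}$.
\end{claim}

\begin{proof}[Proof of Claim \ref{c:dead}]
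Put $P_x = \sharp_x\vec\psi \wedge \bigwedge_{X \ni x}\neg H_X$, and let $\beta_x[P]$ be $\beta_x$ with $P_y$ in place of each $y$. By the induction rule it suffices to derive $\beta_x[P] \to P_x$ for all $x$. We have $\beta_x[P] \to \sharp_x\vec\psi$ by unfolding, so it remains to derive $H_X \to \neg\beta_x[P]$ for $x \in X$. Unfold $H_X$ and consider the disjunct for $D$.

Suppose $x \in D$. Then $\neg\live_D$ implies $\neg\sharp_x\vec\psi$, and so $\neg\beta_x[P]$. If $D = Y^a$, then $\beta_x = \Box_{\breve a}y$ with $y \in Y$, and $\Diamond_{\breve a}H_Y$ implies $\Diamond_{\breve a}\neg P_y$.

Suppose $x \notin D$, and unfold $[X \dep D]$. The cases (d1) and (d2) are immediate. The converse axiom for $H_X$ gives $H_X \to \Box_a([Y \dep X^a] \to H_Y)$ for all $Y$. With this, (d3) gives $\Box_a\neg P_y$ and (d4) gives $\Diamond_a\neg P_y$, as required.
\end{proof}

Since $[X \dep D] \wedge \neg\live_D$ implies $H_X$, Claim \ref{c:dead} gives $[X \dep D] \wedge \live_X \to \live_D$. This expresses (s1).

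For (s2), let $I$ be the power set of $Q$ and put
$$\psi_{D,a,D'} = \live_D \wedge \bigvee_{X \,:\, X^a = D'}[X \dep D].$$
Then $\Fw_D$ says that a ladder starts at the current state with the set $D$. By unfolding $\Bw_D$, the formulas $\bigvee_D([X \dep D] \wedge \Bw_D)$ are a post-fixpoint of the equations for $H_X$, so they imply $H_X$. As $[D \dep D]$ is derivable, we get $\Bw_D \to H_D$, and hence $\Bw_D \to \neg\live_D$. Every disjunct in the equation for $\Bw_{D'}$ is therefore refutable, and so is $\Bw_{D'}$. The reversal axioms now give $\neg\Fw_D$, which expresses (s2).

Finally, suppose that $\varphi$ is not derivable, and let $\Sigma$ be a finite closed set containing $\neg\varphi$. Let $\theta$ be the conjunction of the formulas expressing (s1) and (s2) for all instances, and of the converse axioms for members of $\Sigma$. Since $\theta$ is derivable, the formula $\neg\varphi \wedge \nu z.(\theta \wedge \bigwedge_a\Box_a z)$ is consistent in Kozen's system. By (F4) and (F1), some finite structure satisfies $(\theta,\neg\varphi)$. Labelled by the true formulas of $\Sigma$, it is a network that is safe for all instances. As in the proof of Theorem \ref{t:main}, a quotient of its tree is a finite model of $\neg\varphi$.
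\end{proof}

Infinitely many axioms are needed.

\begin{prop}
Let $\Delta$ be a finite set of $\mu$-calculus formulas that are valid on all finite models. Then some flat formula that is valid on all finite models is not derivable in $\mathbf{K}$ from the substitution instances of $\Delta$.
\end{prop}

\begin{proof}
Choose $n \geq 2$ larger than the number of modal operators in any member of $\Delta$, and fix an action $a$. Consider the frame on $\mathbb{Z}_n \times \omega$ with
$$(i,k)\,R_a\,(j,k') \quad\text{iff}\quad j \neq i+1 \text{ or } k < k',$$
with $R_{\breve a}$ its converse and all other relations empty. Call $\{i\} \times \omega$ \emph{column} $i$. The flat formula
$$\nu x.\bigvee_i\big(p_i \wedge \Diamond_a(p_{i+1} \wedge x)\big) \;\to\; \mathsf{E}\,\nu x.\bigvee_i\big(p_{i+1} \wedge \Diamond_{\breve a}(p_i \wedge x)\big)$$
is valid on finite models, by reversing a cycle. It fails on our frame when $p_i$ is column $i$. So it suffices to show that every member of $\Delta$ is valid on the frame.

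Suppose not. Then the negation $\chi$ of such a member, in negation normal form, is true at some state $w_0$ under some valuation. We use the signatures of Streett and Emerson \cite{se89}. They assign to the positions $(w,\alpha)$ of the evaluation game for $\chi$ elements of a well-ordered set, with the top element for false positions, so that the verifier wins from every true position by always moving to an available position of least signature. For each subformula $\Diamond_b\alpha$ with $b \in \{a,\breve a\}$ and each state $w$, we choose a \emph{witness}: a $b$-successor of $w$ where $\alpha$ has least signature. Then $\chi$ stays true at $w_0$ in any submodel that contains $w_0$ and is closed under witnesses. We choose them so that this closure is finite, which is a contradiction.

Given $\Diamond_b\alpha$, let $c$ be a state where $\alpha$ has least signature overall, say in column $i$. Let $c'$ be such a state among those outside column $i$. If $b = \breve a$, then $c$ is a $b$-successor of all but finitely many states, so finitely many witnesses serve all states. If $b = a$, then $c$ serves every state outside column $i-1$, and a state in column $i-1$ is served by $c'$ or by a state in column $i$. In this case call column $i-1$ \emph{special}.

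Start from the finite set consisting of $w_0$, all the states $c$ and $c'$, and all witnesses for $\breve a$. Close it under witnesses in rounds. Each round adds finitely many states, and each new state is added for a state in a special column and lies in the next column. There are fewer than $n$ special columns, so the process stops within $n$ rounds.
\end{proof}

\section{Future research}

Several questions remain open.
\begin{itemize}
\item Is the ordinary finite model property decidable for every finite set of flat connectives? Our results answer this when $\Gamma$ contains $\mathsf{E}$, and under the hypotheses of Theorem \ref{t:alt}(2). In general a logic may admit a ladder without being able to state $\theta_\cS$ at enough states.
\item Does Theorem \ref{t:alt} extend to parity systems that use an action together with its converse? Dependency is then no longer a plain greatest fixpoint, so the proof of Proposition \ref{p:test} does not apply.
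\item What is the exact complexity of ladder-freeness, and how large must the finite models be?
\item Is Corollary \ref{c:syntax} optimal for least fixpoint systems? That is, can the connectives of every ladder-free system that looks in one direction be defined by systems in which each cycle passes through a diamond?
\item The derivations of Theorem \ref{t:ax} may leave $\MLC_\Gamma$. For which $\Gamma$ can the logic of finite frames be axiomatized inside the flat language, as is done for all frames in \cite{sv10,enq17}?
\end{itemize}

\end{document}
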